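# Confidence Regions for Trends under Unknown Memory: the Sieve Bootstrap and its Critical Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the autoregressive sieve bootstrap for a kernel estimate of a trend, based on $n$ observations and bandwidth $h$. The noise is a fractionally integrated linear process with i.i.d. innovations having $q>2$ moments and unknown memory parameter $d\in(-1/2,1/2)$. The window $nh$ exceeds $n^{2/q}$ by a power of $n$, and the autoregressive order $p$ grows polynomially. The kernel is regular and unimodal with support $[-1,1]$. The pilot estimate has to meet an accuracy condition, which we verify for sufficiently smooth trends.

We show that the bootstrap reproduces the joint law of the estimation errors at all interior time points, uniformly over rectangles. This holds when $d=0$, and for every $d$ when $p/(nh)$ exceeds a suitable power of $\log n$. Neither $d$ nor the rate of convergence is estimated.

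For $d\neq0$ we also find the critical order. If $p/(nh)$ has a limit larger than 2, the band over all interior points has asymptotically the nominal coverage. If the limit is smaller than 2, the coverage tends to zero for $d>0$ and to one for $d<0$.

**Key words and phrases.** Antipersistence, autoregressive approximation, kernel smoothing, long memory, simultaneous confidence band, Yule–Walker equations.

**Short title:** Critical Order of the Sieve Bootstrap

## 1 Introduction

We are concerned with confidence statements for the trend $m$ in the model $Y_t=m(t/n)+Z_t$, where $\{Z_t\}$ is stationary. Bühlmann (1996) proposed to subtract a pilot estimate, fit an autoregression of growing order $p$, and resample its residuals. His Theorem 3.3 proves consistency for a kernel smoother at one fixed point. It assumes short memory, four moments and $p=o((n/\log n)^{1/4})$. The published version (Bühlmann, 1998) adds simultaneity over a neighborhood of the size of the bandwidth.

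Under weak dependence much more is now known. Friedrich, Smeekes and Urbain (2020) study a wild bootstrap for trends, and Friedrich and Lin (2024) extend the sieve bootstrap to time-varying coefficients. Wu and Zhao (2007) and Karmakar, Richter and Wu (2022) construct bands over the whole time range by Gaussian approximation. These results use the short memory rate $(nh)^{-1/2}$.

With memory parameter $d$ the standard deviation of the smoother is of order $(nh)^{d-1/2}$, so that even the rate is unknown. Robinson (1997) studentizes the smoother at fixed points under long, short and negative dependence by estimating the memory parameter. Csörgő and Mielniczuk (1995) obtain a Gumbel limit for the maximal deviation over a grid under long memory Gaussian errors, with a normalization that depends on the memory. Hall, Lahiri and Polzehl (1995) use the block bootstrap for bandwidth choice under both short and long memory. The sieve bootstrap for fractional processes without a trend, with logarithmic orders, is studied by Poskitt (2008) and by Poskitt, Grose and Martin (2015). The latter authors observe that it underestimates the variance of the mean, and they repair this by pre-filtering with an estimate of $d$.

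We show that for trend estimation the scheme itself needs no repair. Only the order has to change. A Yule–Walker fit matches $p$ autocovariances, and the variance of the smoother involves only lags below $2nh$. This suggests an order beyond $2nh$, which is of size $n^{4/5}$ for the usual bandwidth. Two things then have to be proved: that a fit of this size to detrended long memory data is reliable, and that it behaves well at the lags it does not match.

Under the conditions of section 3, we obtain simultaneous bands that are asymptotically exact for every $d\in(-1/2,1/2)$, and we show that for $d\ne0$ the constant 2 cannot be lowered. We know of no earlier bootstrap band for a trend with proved validity in all three memory regimes, and of no earlier determination of the order required.

Section 2 describes the procedure, section 3 contains the results, and section 4 discusses their limits. All proofs are in the appendix.

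## 2 The model and the resampling procedure

We observe
$$Y_t=m_t+Z_t,\qquad m_t=m(t/n),\qquad t=1,\dots,n.$$
Put $b=nh$ and $\mathcal T=\{t\in\mathbb Z: b<t\le n-b\}$. For a kernel $K$ supported on $[-1,1]$, the Nadaraya–Watson estimator at $t\in\mathcal T$ is the convolution
$$\hat m_t=(w*Y)_t,\qquad w_j=K(j/b)\Big/\sum_iK(i/b).$$

### 2.1 A sieve bootstrap scheme

The scheme is that of Bühlmann (1996), which goes back to Kreiss (1988) in the stationary case.

**Step 1:** Take a pilot estimate $\tilde m_t$ and put $\hat Z_t=Y_t-\tilde m_t$, $t=1,\dots,n$.

**Step 2:** From the autocovariances $n^{-1}\sum_t\hat Z_t\hat Z_{t+k}$, compute the Yule–Walker polynomial $\hat A(z)=\sum_{j=0}^p\hat\phi_jz^j$, $\hat\phi_0=1$, and its prediction variance $\hat\sigma^2$. Put $e_t=\sum_j\hat\phi_j\hat Z_{t-j}$ for $p<t\le n$.

**Step 3:** Draw $\varepsilon_t^*$, $t\in\mathbb Z$, independently and uniformly from the centered values $e_t-\bar e$.

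**Step 4:** Let $Z^*$ be the stationary solution of $\sum_j\hat\phi_jZ^*_{t-j}=\varepsilon^*_t$. Put $Y_t^*=\tilde m_t+Z_t^*$ and $\hat m^*=w*Y^*$.

### 2.2 Confidence bands via bootstrap

The bootstrap estimate of the bias is $\tilde\beta_t=\mathbb E^*\hat m_t^*-\tilde m_t$. Fix $\alpha\in(0,1)$. For a nonempty deterministic set $\mathcal G=\mathcal G_n\subset\mathcal T$, let $q^*$ be the bootstrap $(1-\alpha)$-quantile of $\max_{t\in\mathcal G}|\hat m_t^*-\mathbb E^*\hat m^*_t|$. The band is $\hat m_t-\tilde\beta_t\pm q^*$, and its coverage is
$$\Pi_n(\mathcal G)=\mathbb P\big[\,|\hat m_t-\tilde\beta_t-m_t|\le q^*\text{ for all }t\in\mathcal G\,\big].$$

## 3 Bootstrapping trend estimates

Write $d_+=\max(d,0)$. We assume that the following conditions hold for some $\kappa>0$.

**(A1)** $Z_t=\sum_{j\in\mathbb Z}\psi_j\varepsilon_{t-j}$ with real $\psi_j$. The $\varepsilon_t$ are i.i.d. with mean zero, variance one and $\mathbb E|\varepsilon_t|^q<\infty$ for some $q>2$.

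**(A2)** $\Psi(\lambda)=\sum_j\psi_je^{ij\lambda}=(1-e^{i\lambda})^{-d}G(\lambda)$, where $|d|<1/2$ and $G$ is $2\pi$-periodic, Lipschitz and without zeros.

**(K)** $K$ is even, vanishes outside $(-1,1)$, and is positive and nonincreasing on $[0,1)$. It is absolutely continuous on $\mathbb R$ with a derivative of bounded variation. Moreover $n^{2/q+\kappa}\le b\le n^{1-\kappa}$.

**(P)** $n^\kappa\le p\le n^{1-\kappa}$. For a deterministic sequence $\Delta_n$, the pilot error $D_t=m_t-\tilde m_t$ satisfies
$$\max_t|D_t|+p\max_t|D_t-D_{t-1}|=O_P(\Delta_n),\tag{3.1}$$
$$\big\{(p/n)^{1/2-d_+}+p^{1/2-d}\Delta_n\big\}(1+p/b)^{1/2}=O(n^{-\kappa}),\tag{3.2}$$
$$\max_{t\in\mathcal T}|(w*D)_t-D_t|=O_P(n^{-\kappa}b^{d-1/2}).\tag{3.3}$$

Bühlmann's noise processes satisfy (A1)–(A2) with $d=0$. Fractional Gaussian noise and ARFIMA models without roots on the unit circle are also covered. The Epanechnikov, triangular and Parzen kernels satisfy (K). The pilot may depend on the data in any way, and we verify (P) in section 3.3.

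### 3.1 Approximation of the joint law

Let $\mathcal R$ be the class of rectangles in $\mathbb R^{\mathcal T}$, bounded or not.

**Theorem 3.1** *Assume (A1), (A2), (K) and (P). Put $\eta_n=0$ if $d=0$, and $\eta_n=(b/p)^{(1-2d_+)/6}\log n$ otherwise. Then for some $c>0$,*
$$\sup_{R\in\mathcal R}\big|\mathbb P^*[(\hat m^*_t-\tilde m_t)_{t\in\mathcal T}\in R]-\mathbb P[(\hat m_t-m_t)_{t\in\mathcal T}\in R]\big|=O_P(n^{-c}+\eta_n).$$
*If $\eta_n\to0$, then $\Pi_n(\mathcal G_n)\to1-\alpha$ for every sequence of nonempty sets $\mathcal G_n\subset\mathcal T$.*

The proof is given in the appendix. No normalization appears in the statement, and the bias of $\hat m$ need not be negligible.

### 3.2 The critical order

For the band over all of $\mathcal T$, the order required can be determined up to its leading constant.

**Theorem 3.2** *Assume (A1), (A2), (K), (P) and $p/(nh)\to c_0\in[0,\infty)$.*

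*(i) If $c_0>2$, then $\Pi_n(\mathcal T)\to1-\alpha$, and $\Pi_n(\{t_n\})\to1-\alpha$ for any $t_n\in\mathcal T$.*

*(ii) If $c_0<2$, then $\Pi_n(\mathcal T)\to0$ when $d>0$, and $\Pi_n(\mathcal T)\to1$ when $d<0$.*

The proof is given in the appendix. In case (i) the bootstrap need not reproduce the correlations between distant windows, but the proof shows that these do not affect the law of the maximum. In case (ii), with $d\neq 0$, the bootstrap variance is wrong by a factor that stays away from one.

### 3.3 Choice of tuning parameters

Let $\tilde K$ be infinitely differentiable and supported in $[-1,1]$. Assume that it has order $k\ge2$, that is, its integral is one and its moments $1,\dots,k-1$ vanish. With $L=n\tilde h$ put
$$\tilde m_t=L^{-1}\sum_j\tilde K(j/L)Y_{t-j},\qquad L<t\le n-L.$$
As in Bühlmann (1996, (3.5)), we run the scheme on this shorter stretch. The theorems apply after relabeling, because their proofs use the trend only through (P). The band then covers $L+b<t\le n-L-b$. Let $\nabla$ denote the difference operator.

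**Proposition 3.1** *Assume (A1), (A2), (K) and $b\le L\le n^{1-\kappa}$. Let $m$ belong to the Hölder class $C^\nu[0,1]$ with $\nu>2$. Then for $i=0,1,2$ and every $\epsilon>0$,*
$$\max_t|\nabla^iD_t|=O_P\big(n^\epsilon L^{-i}\{\tilde h^{\min(\nu,k+i)}+L^{d-1/2}\}\big).$$

For $p\le L$ we may therefore take $\Delta_n=n^\epsilon\{\tilde h^{\min(\nu,k)}+L^{d-1/2}\}$. Since $w$ is symmetric, the left side of (3.3) is at most a constant times $\min(\max|D|,\,b^2\max|\nabla^2D|)$. Comparing exponents gives the following examples. In both, $h\asymp n^{-1/5}$ and $q>5/2$.

**Example 3.1** (Short memory). Let $d=0$, $\nu>2$, $k=2$, $\tilde h\asymp n^{-1/9}$ and $n^\kappa\le p\le n^{1/4}$. Then (P) holds, possibly with a smaller $\kappa$. This is Bühlmann's setting with an oversmoothed pilot. Theorem 3.1 replaces his single point by all interior points, gives a polynomial rate, and needs fewer moments.

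**Example 3.2** (Unknown memory). Let $k\ge\nu>2$ and $\tilde h\asymp n^{-1/6}$. Then (P) holds for all orders $n^\kappa\le p\le\lceil b\exp\sqrt{\log n}\,\rceil$, provided that $\nu>\frac{12}5(1-2d)$. This covers all $d\ge0$ if $\nu>12/5$, and all $|d|<1/2$ if $\nu\ge24/5$. The choice $p=\lceil3nh\rceil$ then gives an asymptotically exact band over $\mathcal T$. The largest order in the range gives asymptotically exact bands over arbitrary sets. None of these choices depends on $d$.

## 4 Summary and discussion

Under our conditions the sieve bootstrap adapts to the memory of the noise once its order exceeds the length of the smoothing window, and for $d\ne0$ it fails below that length. In particular, the polynomial orders below $n^{1/4}$ that work for short memory give limiting coverage zero under long memory in the setting of Example 3.2.

Our conditions are not weaker than Bühlmann's in every respect. We use more regular kernels, an order that grows polynomially, and a trend with slightly more than two derivatives in the examples. The case $c_0=2$ is not decided. The results concern a fixed noise process, deterministic tuning parameters and interior design points. We make no claim about second order accuracy or small samples.

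## Appendix

We write $\int$ for $(2\pi)^{-1}\int_{-\pi}^\pi$, and spectral densities integrate to the variance. Polynomials are evaluated at $e^{i\lambda}$ unless stated otherwise, $|\lambda|$ is the distance from $\lambda$ to $2\pi\mathbb Z$, and $\mathcal Fx(\lambda)=\sum_tx_te^{it\lambda}$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, which is taken large. We write $X_n\preceq a_n$ if $X_n=O_P(n^\epsilon a_n)$ for every $\epsilon>0$. A quantity is called *small* if it is $O_P(n^{-c})$ for some $c>0$. Put
$$f_d=|1-e^{i\lambda}|^{-2d},\quad g=|G|^2,\quad f=gf_d,\quad \omega(\lambda)=(|\lambda|+1/p)^{-2d},\quad \|x\|_*^2=\int|\mathcal Fx|^2/\omega,$$
$$\delta_n=(p/n)^{1/2-d_+}+p^{1/2-d}\Delta_n+p^{-1/2}+n^{1/q-1/2}.$$
By (K) and (P), $\delta_n(1+p/b)^{1/2}$ is small.

Let $F_k(\lambda)=k^{-1}|\sum_{j=1}^ke^{ij\lambda}|^2$ be Fejér's kernel. Convolution with $V_k=2F_{2k}-F_k$ reproduces trigonometric polynomials of degree at most $k$. We have $F_k(x)\lesssim k(1+k|x|)^{-2}$ and
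$$\omega(\mu)/\omega(\lambda)\le(1+p|\lambda-\mu|)^{2|d|},\qquad f\asymp f_d\lesssim\omega\,\{1+(p|\lambda|)^{-2d_+}1_{[p|\lambda|\le1]}\}.\tag{A.1}$$
Since $2|d|<1$, it follows for $p\le k\le4p$ that
$$F_k(\lambda-\mu)\{\omega(\mu)/\omega(\lambda)\}^{\pm1}\lesssim p,\qquad F_k*\omega+F_k*f\lesssim\omega.\tag{A.2}$$

We begin with pure fractional noise. Let $A_k(z)=\sum_ja_{k,j}z^j$ and $\sigma_k^2$ be the Yule–Walker fit of order $k$ to $f_d$, and put $f_{d,k}=\sigma_k^2/|A_k|^2$. The densities $f_{d,k}$ and $f_d$ have the same autocovariances up to lag $k$. By Hosking (1981), the autocovariances of $f_d$, its partial autocorrelations and the coefficients are
$$\gamma(k)=\gamma(0)\frac{(d)_k}{(1-d)_k},\qquad\alpha_k=\frac d{k-d},\qquad a_{p,j}=a_j\prod_{i=0}^{j-1}\frac{p-i}{p-i-d}.\tag{A.3}$$
Here $(x)_k$ is the rising factorial, and $a_j=(-d)_j/j!$ are the coefficients of $(1-z)^d$. Bounds like (i) below are known for generalized Jacobi weights (Badkov, 1992); we give a direct proof.

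**Lemma A.1** *(i) $f_{d,p}\asymp\omega$.*

*(ii) $f_{d,k}/f_{d,p}=1+O(p^{-1/2})$ uniformly for $|k-p|\le\sqrt p$.*

*(iii) $\int(\sqrt{f_d}-\sqrt{f_{d,p}})^2/f_{d,p}\lesssim1/p$.*

Proof: We may assume $d\ne0$. We have $\sigma_k^2=\prod_{i>k}(1-\alpha_i^2)^{-1}=1+O(1/k)$ and $A_p(1)=\prod_{k\le p}(1-\alpha_k)\asymp p^{-d}$. Also
$$|a_{p,j}|\asymp j^{-1-d}\{p/(p-j+1)\}^d,\qquad1\le j\le p.$$

(i) Let $d>0$, so that $a_{p,j}<0$ for $j\ge1$. Then
$$|A_p|\le A_p(1)+\sum_j|a_{p,j}|\min(2,j|\lambda|)\lesssim p^{-d}+|\lambda|^d.$$
The matching lower bound follows from $\operatorname{Re}A_p=A_p(1)+\sum_j|a_{p,j}|(1-\cos j\lambda)$, by keeping the terms with $j\le\pi/|\lambda|$.

Let $d<0$, so that the $a_{p,j}$ are positive and decreasing. Splitting the sum at $j\approx1/|\lambda|$ and summing by parts gives $|A_p|\lesssim\min(p^{-d},|\lambda|^d)$. For $|\lambda|\le1/p$ we have $\operatorname{Re}A_p\ge A_p(1)\cos1$. For the other $\lambda$ write
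$$(1-z)A_p(z)=1-\sum_{j=1}^{p+1}\pi_jz^j,\qquad\pi_j\ge0,\quad\sum_j\pi_j=1.\tag{A.4}$$
Here $\pi_j\ge a_{p,j-1}(1+d)/j\gtrsim j^{-2-d}$ for $j\le p/2+1$. The real part of (A.4) is therefore $\sum_j\pi_j(1-\cos j\lambda)\gtrsim|\lambda|^{1+d}$, and so $|A_p|\gtrsim|\lambda|^d$.

(ii) The Durbin–Levinson recursion gives $|A_k/A_{k-1}-1|=|\alpha_k|$ on the unit circle.

(iii) The function $x=f_d/f_{d,p}$ satisfies $\int x=1$ and $\int\log x=-\log\sigma_p^2$. Integrate the inequality $(\sqrt x-1)^2\le x-1-\log x$. □

The next lemma is deterministic. Its proof follows the idea of Korous' comparison of orthogonal polynomials (Szegő, 1975, section 7.1).

**Lemma A.2** *Let $f^\circ=\sigma^2/|A|^2\asymp\omega$, where $A$ is a real polynomial of degree at most $p$ with $A(0)=1$ and no zeros in the closed unit disc. Let $I\ge0$ be even, integrable and not a.e. zero, and suppose that*
$$\Big|\int T(I-f^\circ)\Big|\le\delta\int|T|\,\omega$$
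*for all trigonometric polynomials $T$ of degree at most $p$. If $\delta\log p$ is below a suitable constant, then the Yule–Walker fit $(\hat A,\hat\sigma^2)$ of order $p$ to $I$ satisfies*
$$\sup_\lambda|\hat A/A-1|+|\hat\sigma^2/\sigma^2-1|\lesssim\delta\log p.$$

Proof: Let $\mathcal K_\lambda$ be the reproducing kernel of the polynomials of degree at most $p$ in $L^2(f^\circ)$. With $z=e^{i\mu}$, $y=e^{i\lambda}$ and $A^r(z)=z^pA(1/z)$, the Christoffel–Darboux formula (Simon, 2005, Theorem 2.2.7) reads
$$\mathcal K_\lambda(\mu)=\frac{A(z)\overline{A(y)}-z\bar y\,A^r(z)\overline{A^r(y)}}{\sigma^2(1-z\bar y)}.$$
For a polynomial $P$ of degree at most $p$, the identity $|P|^2=V_p*|P|^2$ and (A.2) give $|P(e^{i\lambda})|^2\omega(\lambda)\lesssim p\int|P|^2\omega$. Hence $\mathcal K_\lambda(\lambda)\lesssim p/\omega(\lambda)$. By these two facts and the Cauchy–Schwarz inequality,
$$|\mathcal K_\lambda(\mu)|\lesssim\min(p,|\lambda-\mu|^{-1})\{\omega(\lambda)\omega(\mu)\}^{-1/2}.$$

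Put $u=A/\sigma^2$ and $\hat u=\hat A/\hat\sigma^2$. The Yule–Walker equations say that $\int u\bar Pf^\circ=\int\hat u\bar PI$ for all such $P$, both sides being the conjugate of the constant term of $P$. Taking $P=\mathcal K_\lambda$ yields
$$(\hat u-u)(e^{i\lambda})=\int\hat u\,\overline{\mathcal K_\lambda}\,(f^\circ-I).$$
The function $\hat u\overline{\mathcal K_\lambda}$ is a trigonometric polynomial of degree at most $p$. Further, $\sigma^2=\exp\int\log f^\circ\asymp1$, so $|u|\sqrt\omega\asymp1$. Thus $\eta=\sup|\hat u-u|\sqrt\omega$ satisfies $\eta\lesssim\delta(1+\eta)\log p$, and therefore $\eta\lesssim\delta\log p$. By the maximum principle, the resulting bound for $\hat u/u-1$ also holds at $z=0$, where $\hat u/u=\sigma^2/\hat\sigma^2$. □

We now bound the remainder in Bartlett's decomposition of the Fourier transform.

**Lemma A.3** *Let $J$ be an interval of $\ell$ integers, $p\le\ell\le n$, and put $E_J=Z1_J-\psi*(\varepsilon1_J)$. Then*
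$$(\mathbb E\|E_J\|_*^q)^{2/q}\lesssim(\ell/p)^{2d_+}\log n.$$

Proof: For linear forms in the $\varepsilon_j$, the $L^q$ norm is bounded by a constant times the $L^2$ norm. By Minkowski's inequality it suffices to bound $\mathbb E\|E_J\|_*^2$. Since $\mathcal FE_J(\lambda)=\sum_{t\in J}\{Z_t-\Psi(\lambda)\varepsilon_t\}e^{it\lambda}$,
$$\mathbb E|\mathcal FE_J(\lambda)|^2=\int\ell F_\ell(\lambda-\mu)|\Psi(\mu)-\Psi(\lambda)|^2d\mu\lesssim\frac{|\lambda|^{-2d}+(|\lambda|+1/\ell)^{-2d}}{|\lambda|+1/\ell}.$$
For the last step, use $|\Psi(\mu)-\Psi(\lambda)|\lesssim|\lambda|^{-d-1}|\lambda-\mu|$ where $|\lambda-\mu|\le|\lambda|/2$. Elsewhere use $\ell F_\ell(\lambda-\mu)\lesssim(|\lambda|+|\mu|+1/\ell)^{-2}$ and $|\Psi|^2\asymp f_d$. After division by $\omega$, the numerator on the right is $\lesssim1+(p|\lambda|)^{-2d_+}$. Integration over $\lambda$ completes the proof. □

**Lemma A.4** *There is a deterministic polynomial $A^\circ$ of degree at most $p$ with $|A^\circ|^2\asymp1/\omega$ such that*
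$$\sup_\lambda|\hat A/A^\circ-1|\preceq\delta_n,\qquad\sup_\lambda\Big|\frac{\hat\sigma^2/|\hat A|^2}{g\,f_{d,p}}-1\Big|\preceq\delta_n.$$

Proof: *A reference autoregression.* Let $\ell=\lfloor\sqrt p\rfloor$. By Jackson's theorem there are even real trigonometric polynomials $S,S'$ of degree at most $\ell$ with $|S-1/g|+|S'-g|\lesssim1/\ell$. By the Fejér–Riesz theorem, $S$ is a positive multiple of $|B|^2$, where $B$ is a real polynomial of degree at most $\ell$ with $B(0)=1$ and no zeros in the closed disc. Put
$$A^\circ=A_{p-\ell}B,\qquad f^\circ=f_{d,p-\ell}/S.$$
By Lemma A.1, $f^\circ=gf_{d,p}\{1+O(p^{-1/2})\}\asymp\omega$, so $f^\circ$ has the form required in Lemma A.2.

Let $T$ have degree at most $p$. From $T=V_p*T$ and (A.2) we get $\int|T|f_d\lesssim\int|T|\omega$. Moreover $\int TS'f_d=\int TS'f_{d,p+\ell}$, and $S'f_{d,p+\ell}=f^\circ\{1+O(p^{-1/2})\}$. Hence
$$\Big|\int T(f-f^\circ)\Big|\lesssim p^{-1/2}\int|T|\omega.$$

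From now on, extend $\hat Z$ and $D$ by zero outside $[1,n]$. Step 2 of the scheme is the Yule–Walker fit to $I=n^{-1}|\mathcal F\hat Z|^2$. Since $\int T(I-f)=\int T\cdot V_p*(I-f)$, the assertion follows from Lemma A.2 once we show
$$\sup_\lambda|F_k*(I-f)|/\omega\preceq\delta_n,\qquad k=p,\,2p.\tag{A.5}$$

*Pilot error and edges.* Define seminorms $N_\lambda$ by
$$N_\lambda(x)^2=\frac{(F_k*|\mathcal Fx|^2)(\lambda)}{n\,\omega(\lambda)}=\frac1{nk\,\omega(\lambda)}\sum_{s\in\mathbb Z}\Big|\sum_{t=s+1}^{s+k}x_te^{it\lambda}\Big|^2 .$$
Write $\hat Z=y+E_{[1,n]}+D$ with $y=\psi*(\varepsilon1_{[1,n]})$. By (3.1) and summation by parts, uniformly over $\lambda$ and intervals $J$ of length at most $2p$,
$$|\mathcal F(D1_J)(\lambda)|\le O_P(\Delta_n)\,(|\lambda|+1/p)^{-1}.\tag{A.6}$$
Hence $\sup_\lambda N_\lambda(D)=O_P(p^{1/2-d}\Delta_n)$. By (A.2) and Lemma A.3,
$$\sup_\lambda N_\lambda(E_{[1,n]})^2\lesssim(p/n)\|E_{[1,n]}\|_*^2\preceq(p/n)^{1-2d_+}.$$
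As $F_k*f/\omega$ is bounded, it remains to show that $\sup_\lambda|N_\lambda(y)^2-F_k*f/\omega|\preceq\delta_n$.

*The quadratic form.* Put $H(\mu)=F_k(\lambda-\mu)f(\mu)$. Then $N_\lambda(y)^2=\sum_{s,t=1}^nM_{st}\varepsilon_s\varepsilon_t$, where
$$M_{st}=\frac1{n\,\omega(\lambda)}\int H(\mu)\cos((s-t)\mu)\,d\mu,\qquad|M_{st}|\le M_{tt}=\frac{(F_k*f)(\lambda)}{n\,\omega(\lambda)}\lesssim\frac1n.$$
By (A.1) and (A.2), $H(\mu)\lesssim p\,\omega(\lambda)\{1+(p|\mu|)^{-2d_+}\}$. Therefore $F_n*H\lesssim p\,\omega(\lambda)(n/p)^{2d_+}$, and
$$\sum_{s,t}M_{st}^2\le\frac1{n\,\omega(\lambda)^2}\int H\cdot(F_n*H)\lesssim(p/n)^{1-2d_+}.$$

Let $\tau=n^{1/q}\log n$, $\mu_n=\mathbb E\varepsilon_t1_{[|\varepsilon_t|\le\tau]}=O(\tau^{1-q})$ and $\xi_t=\varepsilon_t1_{[|\varepsilon_t|\le\tau]}-\mu_n$. With probability tending to one, $\varepsilon_t=\xi_t+\mu_n$ for all $1\le t\le n$. Replacing $\varepsilon$ by $\xi$ then changes $N_\lambda(y)$ by $O(\sqrt n\,|\mu_n|)=O(n^{1/q-1/2})$. The diagonal part becomes $(F_k*f/\omega)\,n^{-1}\sum_t\xi_t^2$, and Chebyshev's inequality gives $|n^{-1}\sum_t\xi_t^2-1|\preceq n^{1/q-1/2}$.

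Consider the off-diagonal part $Q(\lambda)=\sum_{s\ne t}M_{st}\xi_s\xi_t$, and fix $r\ge2$. Rosenthal's inequality gives
$$\Big\|\sum_tc_t\xi_t\Big\|_{L^r}\lesssim\|c\|_2+\tau\|c\|_r.$$
Let $\xi'$ be an independent copy of $\xi$, and put $\chi_s=\sum_{t\ne s}M_{st}\xi_t'$. Then
$$\|\chi_s\|_{L^r}\lesssim\Big(\sum_tM_{st}^2\Big)^{1/2}+\tau n^{1/r-1}\lesssim n^{1/r-1/2}.$$
By decoupling, and Rosenthal's inequality conditionally on $\xi'$,
$$\|Q(\lambda)\|_{L^r}\lesssim\Big(\sum_s\|\chi_s\|_{L^r}^2\Big)^{1/2}+\tau\Big(\sum_s\|\chi_s\|^r_{L^r}\Big)^{1/r}\lesssim(p/n)^{1/2-d_+}+\tau n^{2/r-1/2}.$$
Finally, $\omega Q$ is a trigonometric polynomial of degree at most $2p$, so $\omega Q=V_{2p}*(\omega Q)$. By (A.2) and Hölder's inequality, $\sup|Q|\lesssim p^{1/r}(\int|Q|^r)^{1/r}$. Since $r$ is arbitrary, $\sup|Q|\preceq\delta_n$. This proves (A.5). □

**Lemma A.5** *Let $\sigma_*^2=\mathrm{Var}^*(\varepsilon_t^*)$. Then $|\sigma_*^2/\hat\sigma^2-1|\preceq\delta_n$, and $b^{-1/2}\max_{p<t\le n}|e_t-\bar e|$ is small.*

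Proof: By Lemma A.4 we may work on an event where $|\hat A|^2\asymp1/\omega$ and $\hat\sigma^2\asymp1$. We identify polynomials with their coefficient sequences and use
$$\|P*x\|_2\le\sup(|P|\sqrt\omega)\,\|x\|_*.\tag{A.7}$$
Choose $O(n/p)$ intervals $J\subset[1,n]$ of length $2p$ such that each $[t-p,t]\subset[1,n]$ lies in one of them. By (A.6), $\max_J\|D1_J\|_*=O_P(p^{1/2-d}\Delta_n)=o_P(1)$. By Lemma A.3, $\max_J\|E_J\|_*\preceq n^{1/q}$. By (A.1) and the bound $|\mathcal F(\varepsilon1_J)|^2\le2p\sum_J\varepsilon_t^2$,
$$\|\psi*(\varepsilon1_J)\|_*^2\lesssim\sum_{t\in J}\varepsilon_t^2.$$
Truncation at $\tau$ and Bernstein's inequality show that the maximum of the last sum over $J$ is $\preceq p+n^{2/q}$. Hence $\max_J\|Z1_J\|_*\preceq\sqrt p+n^{1/q}$.

For $p<t\le n$,
$$e_t=(A^\circ*Z)_t+((\hat A-A^\circ)*Z)_t+(\hat A*D)_t.$$
The first term has bounded $L^q$ norm, because $\int|A^\circ|^2f\lesssim1$. Applying (A.7) on the intervals $J$ to the other two terms gives $\max|e_t|\preceq n^{1/q}+\delta_n\sqrt p$. This proves the second assertion.

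Now extend $e=\hat A*\hat Z$ to $1\le t\le n+p$. Then
$$\sum_te_t^2=n\int|\hat A|^2I=n\hat\sigma^2,\qquad\sum_te_t=\hat A(1)\sum_t\hat Z_t=O_P\big(p^{-d}(n^{1/2+d}+n\Delta_n)\big)=O_P(n\delta_n).$$
The $2p$ added terms depend only on the first and last $p$ values of $\hat Z$. For $|J|=2p$ we have $\mathbb E\|Z1_J\|_*^2=2p\int(F_{2p}*f)/\omega\lesssim p$. By (A.7), the squares of the added terms sum to $O_P(p)$, and hence so do their absolute values. The first assertion follows. □

For random vectors in $\mathbb R^M$, let $\mathcal D(X,X')$ be the largest difference between the probabilities that they assign to a rectangle. We use three results of Chernozhukov, Chetverikov and Kato (2017), namely Theorem 2.1, Remark 4.1 and Nazarov's inequality in Lemma A.1 of that paper. In each, $M\ge3$, the coordinate variances of the sum or Gaussian vector are bounded below, and the constants depend only on that bound.

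**(G1)** Let $X_j$ be independent centered vectors and $X_j'$ independent centered Gaussian vectors with the same covariances. Let $\Lambda\ge\max_t\sum_j\mathbb E|X_{jt}|^3$ and $u=c(\Lambda/\log M)^{1/3}$. Then
$$\mathcal D\Big(\sum X_j,\sum X'_j\Big)\lesssim(\Lambda^2\log^7M)^{1/6}+\Lambda^{-1}\sum_j\mathbb E\big[\|X_j\|_\infty^31_{[\|X_j\|_\infty>u]}+\|X'_j\|_\infty^31_{[\|X'_j\|_\infty>u]}\big].$$
The bound does not involve the number of summands, so it extends to $L^2$-convergent series.

**(G2)** If the covariances of two centered Gaussian vectors differ entrywise by at most $x$, their distance $\mathcal D$ is $\lesssim x^{1/3}\log^{2/3}M$.

**(G3)** Moving each face of a rectangle by at most $x$ changes its Gaussian probability by $\lesssim x\sqrt{\log M}$.

**Lemma A.6** *Let $X_t=\sum_jc_{t-j}\xi_j$, $1\le t\le n$, with $\|c\|_2\le1$ and i.i.d. $\xi_j$ of mean zero and variance one. Put $\bar c_j=\max_{1\le t\le n}|c_{t-j}|$. Suppose that for some $\kappa>0$ either*

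*(a) $\|c\|_\infty|\xi_j|\le n^{-\kappa}$ almost surely, or*

*(b) $\mathbb E|\xi_0|^q\sum_j\bar c_j^{\,q}\le n^{-\kappa}$.*

*Then $\max_t|X_t|=O_P(\log n)$. If $\|c\|_2=1$, the distance $\mathcal D$ from $X$ to the centered Gaussian vector with the same covariance is at most $Cn^{-c'}$, where $C,c'>0$ depend only on $\kappa$ and $q$.*

Proof: Let $\theta=n^{-\kappa/(2q)}$. Replace $\xi_j$ by the centered version of $\xi_j1_{[\bar c_j|\xi_j|\le\theta]}$. In case (a) nothing changes. In case (b), some truncation occurs with probability at most $\theta^{-q}n^{-\kappa}$, the centering moves each $X_t$ by at most $\theta^{1-q}n^{-\kappa}$, and covariances change by at most $2\theta^{2-q}n^{-\kappa}$. All three quantities are $O(n^{-\kappa/2})$.

The summands are now bounded by $2\theta$, and Bernstein's inequality gives the first assertion. For the second, apply (G1) with $\Lambda=2\theta$. Then $u>2\theta$, so the terms with $X_j$ vanish. Each $\|X_j'\|_\infty$ is the modulus of a normal variable with standard deviation at most $\min(\bar c_j,\theta)$, and $\sum_j\bar c_j^2\le n$. As $u/\theta$ grows like a power of $n$, the Gaussian terms are smaller than any power of $1/n$. Finally, (G2) and (G3) remove the truncation. □

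Condition (b) is checked as follows. Let $w'$ be a filter with $|\mathcal Fw'|\lesssim(1+L|\lambda|)^{-2}$, where $b\le L\le n$, and put $c=L^{1/2-d}w'*\psi$. Fourier inversion and Parseval's identity give
$$\|c\|_\infty\lesssim L^{-1/2},\qquad\|c\|_2\lesssim1,\qquad\|\nabla c\|_2\lesssim L^{-1}.$$
On an interval $J$ of length $\lceil L\rceil$ we have $\max_Jc^2\lesssim L^{-1}\sum_Jc^2+L\sum_J(\nabla c)^2$. Summing over all translates of $J$, and covering $[1,n]$ by $O(n/L)$ such intervals, we obtain $\sum_j\bar c_j^2\lesssim n/L$. Therefore
$$\sum_j\bar c_j^{\,q}\lesssim nL^{-q/2}\le n^{-\kappa q/2}.\tag{A.8}$$

Put $W=\mathcal Fw$. By (K) and two summations by parts, $|W|\lesssim(1+b|\lambda|)^{-2}$. Also $W\ge\cos1$ for $|\lambda|\le1/b$. Let $U$ and $U'$ be centered stationary Gaussian sequences with spectral densities $g(0)|W|^2f_d$ and $g(0)|W|^2f_{d,p}$. Denote their variances by $s^2$ and $s_p^2$. By Lemma A.1(i) and $2|d|<1$,
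$$s^2\asymp\int\frac{f_d}{(1+b|\lambda|)^2}\asymp b^{2d-1},\qquad s_p^2\asymp\int\frac{\omega}{(1+b|\lambda|)^2}\asymp\frac{\min(b,p)^{2d}}b.\tag{A.9}$$

The next lemma identifies the process that the bootstrap imitates, in the spirit of the companion process of Kreiss, Paparoditis and Politis (2011). All vectors are indexed by $\mathcal T$, and $\mathcal D^*$ is computed conditionally on the data.

**Lemma A.7** *Let $\zeta=w*Z$ and $\zeta^*=w*Z^*$. Then $\mathcal D(\zeta,U)$ and $\mathcal D^*(\zeta^*,U')$ are small.*

Proof: Since $|g(\lambda)-g(0)|\lesssim|\lambda|$, (A.9) shows that the covariances of $\zeta$ and $U$ differ by $O(s^2/b)$. The first assertion follows from (A.8) with $w'=w$, Lemma A.6(b) and (G2).

By Lemmas A.4 and A.5, $Z^*$ has spectral density $\sigma_*^2/|\hat A|^2=gf_{d,p}(1+\epsilon_n)$, where $\sup_\lambda|\epsilon_n|$ is small. Thus the covariances of $\zeta^*$ and $U'$ differ by $s_p^2$ times a small quantity. With probability tending to one, the moving average coefficients of $\zeta^*$ are bounded by
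$$\int|W|/|\hat A|\lesssim\Big(\int|W|\Big)^{1/2}\Big(\int|W|\,\omega\Big)^{1/2}\lesssim b^{-1/2}s_p.$$
By Lemma A.5, condition (a) of Lemma A.6 then holds for the standardized $\zeta^*$, with some $\kappa>0$ and probability tending to one. Apply that lemma conditionally, and then (G2). □

**Proof of Theorem 3.1.** We first show that $\mathcal D(U,U')\lesssim\eta_n$. For $d=0$ the two laws coincide. For $d\neq0$ we may assume $p\ge b$, so that $s_p\asymp s$. By the Cauchy–Schwarz inequality and Lemma A.1(iii), the covariances differ by at most
$$g(0)\int|W|^2|f_d-f_{d,p}|\lesssim s\,\big\{p^{-1}\sup(|W|^2\omega)\big\}^{1/2}\lesssim s^2(b/p)^{1/2-d_+}.$$
Here we used that $\sup|W|^2\omega$ is $O(p^{2d})$ for $d>0$ and $O(b^{2d})$ for $d<0$. Now (G2) gives the bound.

Put $\beta=w*m-m$. Then $\hat m-m=\zeta+\beta$ and $\hat m^*-\tilde m=\zeta^*+\tilde\beta$, where $\beta-\tilde\beta=w*D-D$. By (3.3), $\max_t|\beta_t-\tilde\beta_t|/s$ is small. The class $\mathcal R$ is invariant under translations, and $\tilde\beta$ is fixed given the data. So Lemma A.7 and (G3) prove the first assertion.

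Let $\Gamma_n$ be the distribution function of $\max_{\mathcal G}|U_t|$, which is continuous. By Lemma A.7 and (G3), the distribution function of $\max_{\mathcal G}|\zeta_t+\beta_t-\tilde\beta_t|$ differs from $\Gamma_n$ by $o(1)$ uniformly. If $\eta_n\to0$, the same holds in probability for the bootstrap distribution function of $\max_{\mathcal G}|\zeta^*_t|$. Thus, for each small $\epsilon>0$, $q^*$ lies between the $(1-\alpha\pm\epsilon)$-quantiles of $\Gamma_n$ with probability tending to one. Hence $\Pi_n(\mathcal G)\to1-\alpha$. □

**Proof of Theorem 3.2.** *The size of the maxima.* Put $N=n/b$, so that $\log N\asymp\log n$. Let $X$ be either $U/s$ or $U'/s_p$, with correlation function $\rho$. We claim that, with $\vartheta=1-2d_+$,
$$1-\rho(k)\lesssim(k/b)^2,\qquad|\rho(k)|\lesssim(b/|k|)^{\vartheta}.\tag{A.10}$$
The first bound follows from $1-\cos k\lambda\le k^2\lambda^2$ and (A.9). For $U$, the second follows from $|\gamma(k)|\lesssim|k|^{2d-1}$.

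For $U'$, differentiate $A_p=V_p*A_p$ in $\lambda$ and use $|V_p'(x)|\lesssim p^2(1+p|x|)^{-2}$. By (A.1) the derivative of $A_p$ is $O(p\,\omega^{-1/2})$, so $|f_{d,p}'|\lesssim p\,\omega$. Also $|W'|\le b$ and $p=O(b)$. Hence the total variation of $|W|^2f_{d,p}$ is $O(bs_p^2)$ by (A.9). Integration by parts gives $|\rho(k)|\lesssim b/|k|$, which completes (A.10).

Let $\mathcal T'\subset\mathcal T$ be a grid of spacing $\lfloor b/\log^2n\rfloor$. It has $O(N\log^2n)$ points. By (A.10) and a union bound,
$$\max_{\mathcal T}|X_t|-\max_{\mathcal T'}|X_t|=O_P((\log n)^{-3/2}).\tag{A.11}$$
A union bound on $\mathcal T'$ bounds the maximum from above by $(1+o_P(1))\sqrt{2\log N}$. On a subgrid of spacing about $Cb$, the correlations are arbitrarily close to zero when $C$ is large. Slepian's inequality, with an equicorrelated sequence for comparison, then gives the matching lower bound. Thus
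$$\max_{\mathcal T}|X_t|\big/\sqrt{2\log N}\to1\quad\text{in probability}.\tag{A.12}$$

*Part (i).* The covariances of $U$ and $U'$ agree for $|k|\le p-2b$. Hence $s_p=s$, and the statement for a single point follows from Lemma A.7 as in the previous proof.

The correlations $\rho$ of $U$ and $\rho'$ of $U'$ agree for $|k|\le\epsilon b$, for some $\epsilon>0$. For $|k|>\epsilon b$, restricting the spectral integral to $1/(2b)\le|\lambda|\le1/b$ gives
$$1\pm\rho(k)\gtrsim\inf_{x\ge\epsilon}\min_\pm\int_{1/2}^1(1\pm\cos xy)\,dy>0,$$
and likewise for $\rho'$. So $\bar\rho=\max(|\rho|,|\rho'|)\le\rho_0<1$ at these lags.

We use the normal comparison lemma (Leadbetter, Lindgren and Rootzén, 1983, Theorem 4.2.1), applied to the vectors $(X,-X)$. It bounds the difference between the two values of $\mathbb P[\max_{\mathcal T'}|X_t|\le x]$ by a constant times
$$\sum_{t<t'}|\rho-\rho'|\,(1-\bar\rho^2)^{-1/2}\exp\{-x^2/(1+\bar\rho)\}.$$
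The sum runs over pairs in $\mathcal T'$ with unequal correlations, evaluated at lag $t'-t$. Fix a positive $a<2/(1+\rho_0)-1$, and let $x^2\ge(2-\iota)\log N$ with $\iota>0$. Splitting the sum at lag $bN^a$ and using (A.10), we bound it by
$$N^{o(1)}\big\{N^{1+a-(2-\iota)/(1+\rho_0)}+N^{\iota-a\vartheta}\big\}.$$
This tends to zero if $\iota$ is sufficiently small. For smaller $x$, both probabilities tend to zero by (A.11) and (A.12). By (A.11) and (G3), the Kolmogorov distance between $\max_{\mathcal T}|U_t|$ and $\max_{\mathcal T}|U'_t|$ therefore tends to zero. The last paragraph of the proof of Theorem 3.1 now gives $\Pi_n(\mathcal T)\to1-\alpha$.

*Part (ii).* By Lemma A.7, (3.3) and (A.12),
$$\frac{q^*}{s_p\sqrt{2\log N}}\to1,\qquad\frac{\max_{\mathcal T}|\hat m_t-\tilde\beta_t-m_t|}{s\sqrt{2\log N}}\to1$$
in probability. It suffices to show that $\limsup s_p/s<1$ for $d>0$ and $\liminf s_p/s>1$ for $d<0$. For $c_0=0$ this follows from (A.9). Let $0<c_0<2$.

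Let $x_k$ be the difference between the lag $k$ autocovariances of $f_d$ and $f_{d,p}$, and put $\Sigma_k=x_1+\dots+x_k$. The sequence $\Omega=w*w$ is symmetric and unimodal, and it vanishes for $|k|\ge2b$. Summation by parts gives
$$s^2-s_p^2=2g(0)\sum_{k\ge1}(\Omega_k-\Omega_{k+1})\Sigma_k.\tag{A.13}$$
We have $x_k=0$ for $|k|\le p$. For $k>p$, the Yule–Walker recursion for $f_{d,p}$ gives $\sum_ja_{p,j}x_{k-j}=u_k$, where $u_k=\sum_ja_{p,j}\gamma(k-j)$. By (A.3),
$$u_k=\gamma(k)\sum_{j=0}^p\frac{(-p)_j(-d)_j(d-k)_j}{j!\,(d-p)_j(1-d-k)_j}=\gamma(k)\,\frac{(1-2d)_p}{(1-d)_p}\prod_{j=1}^p\frac{k-j}{k-j+d}.\tag{A.14}$$
The second equality is the Pfaff–Saalschütz summation. In particular $u_k$ has the sign of $d$. Solving the recursion,
$$\Sigma_k=\sum_{p<i\le k}v_{k-i}u_i,\qquad\text{where}\quad\sum_{j\ge0}v_jz^j=\frac1{(1-z)A_p(z)}.$$

The $v_j$ are nonnegative. For $d>0$ this holds because $a_{p,j}<0$ for $j\ge1$, and for $d<0$ it follows from (A.4). For both signs of $d$, (A.3) shows that $a_j\ge a_{p,j}$ when $j\le p$. Hence
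$$\sum_{j\le l}a_jv_{l-j}\ge\sum_{j\le l}a_{p,j}v_{l-j}=1,\qquad0\le l\le p.$$
Convolve this inequality with the positive coefficients of $(1-z)^{-1-d}$. It follows that $v_0+\dots+v_l$ is at least the $l$-th coefficient of $(1-z)^{-2-d}$, which is $\gtrsim l^{1+d}$.

Choose $\epsilon\in(0,1)$ with $(1+3\epsilon)c_0<2$, and put $k_0=\lceil(1+2\epsilon)p\rceil$. For $k_0\le k\le2b$ and $k-\epsilon p\le i\le k$, (A.14) gives $|u_i|\asymp p^{d-1}$. Therefore $|\Sigma_k|\gtrsim p^{d-1}p^{1+d}=p^{2d}$ for these $k$. Since $K$ is continuous and positive on $(-1,1)$, and $k_0/b$ stays below a constant less than 2, we have $\Omega_{k_0}\gtrsim1/b$.

All nonzero terms in (A.13) have the sign of $d$. So $s^2-s_p^2$ has the sign of $d$, and
$$|s^2-s_p^2|\gtrsim p^{2d}\,\Omega_{k_0}\gtrsim b^{2d-1}\asymp s^2.$$
This completes the proof. □

**Proof of Proposition 3.1.** Let $\tilde w_j=L^{-1}\tilde K(j/L)$. Then
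$$\nabla^iD=(\nabla^im-\tilde w*\nabla^im)-(\nabla^i\tilde w)*Z.$$
By Poisson summation, the sums $\sum_j\tilde w_j(j/L)^r$ equal the moments of $\tilde K$ up to errors smaller than any power of $1/L$. The sequence $n^i\nabla^im$ is sampled from a local average of $m^{(i)}$, whose $C^{\nu-i}$ norm is bounded. Taylor's formula therefore bounds the first term by a constant times
$$n^{-i}\tilde h^{\min(\nu-i,k)}=L^{-i}\tilde h^{\min(\nu,k+i)}.$$
The filter $w'=L^i\nabla^i\tilde w$ satisfies $|\mathcal Fw'|\lesssim(1+L|\lambda|)^{-2}$. By (A.8) and Lemma A.6, the second term is uniformly $O_P(L^{-i}L^{d-1/2}\log n)$. □
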